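# Sharp Euclidean-Norm Error Comparisons for SYMMLQ, CG, and MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estrin, Orban, and Saunders (2019) proved that the CG error never exceeds the SYMMLQ error on a consistent positive semidefinite system. Assuming exact arithmetic, we determine how far apart the two errors are, and we extend the comparison to MINRES and to indefinite systems. Let $A$ be symmetric and $Ax=b$ consistent. After $k$ products with $A$, and before termination, the SYMMLQ error is at least $\chi_k^-$ times the MINRES error and at most $\chi_k^+$ times the smallest error in the $k$th Krylov subspace. Both constants are explicit functions of the eigenvalues, and both are best possible for each $A$ and $k$. If $A$ is positive semidefinite with condition number $\kappa$ on its range, the same constants are sharp for CG, and $\chi_k^-\ge 1+k/\kappa$. In that case we also bound the factor by which the Gauss–Radau bound overestimates the SYMMLQ error.

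**Key words.** symmetric linear equations, Lanczos process, CG, MINRES, SYMMLQ, error estimates, determinantal measures

**AMS subject classifications.** 65F10, 65F50

## 1. Introduction

We study the errors of CG (Hestenes and Stiefel, 1952) and of MINRES and SYMMLQ (Paige and Saunders, 1975) on a consistent symmetric system $Ax=b$ with minimum-length solution $x_\star$. Starting from zero, $k$ products with $A$ yield the CG and MINRES iterates $x_k^C$ and $x_k^M$ in $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. The same products yield the SYMMLQ iterate $x_{k+1}^L$, which minimizes the Euclidean error over $A\mathcal K_k$.

For positive semidefinite $A$, Estrin, Orban, and Saunders (2019, Theorem 6) show that

$$\|x_\star-x_k^C\|\le\|x_\star-x_k^L\|. \tag{1}$$

They use (1) to turn a Gauss–Radau bound on the SYMMLQ error into a bound for CG. They also report that CG is often better by an order of magnitude and that their SYMMLQ bound is very tight. Neither observation follows from (1).

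Our main result (Theorem 5) is that, for every symmetric $A$ and at every step before termination,

$$\chi_k^-\,\|x_\star-x_k^M\|\;\le\;\|x_\star-x_{k+1}^L\|\;\le\;\chi_k^+\min_{x\in\mathcal K_k}\|x_\star-x\|. \tag{2}$$

Here $\chi_k^-$ and $\chi_k^+$ are the least and greatest values of

$$\Big|1+\frac{\mu_0}{\mu_1}+\dots+\frac{\mu_0}{\mu_k}\Big|$$

over all choices of distinct nonzero eigenvalues $\mu_0,\dots,\mu_k$ of $A$. For no matrix can either constant be improved. When $A$ is positive semidefinite, with condition number $\kappa$ on its range, we strengthen (1) to

$$\max\big\{\|x_\star-x_k^C\|,\ \|x_\star-x_k^M\|\big\}\le\frac{\kappa}{\kappa+k}\,\|x_\star-x_{k+1}^L\|. \tag{3}$$

Thus, for every right-hand side, SYMMLQ trails both methods by a factor that grows linearly with $k$.

Section 2 recalls the methods. Section 3 reviews earlier comparisons and proves (2). Sections 4 and 5 treat semidefinite and indefinite $A$, and section 6 examines the tightness of the Gauss–Radau bounds. Exact arithmetic is assumed throughout.

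### 1.1. Notation

The norm $\|\cdot\|$ is Euclidean, and $e_i$ is the $i$th coordinate vector. The *distinct nonzero* eigenvalues of the real symmetric matrix $A$ are $\lambda_1>\dots>\lambda_m$, and $\kappa=\|A\|\|A^\dagger\|$. The grade $\ell$ of $b$ is the largest dimension of its Krylov subspaces.

We fix $1\le k<m$ and call $b$ *admissible* if $b\in\operatorname{range}(A)$ and $\ell>k$. If $\ell\le k$, all three methods reach $x_\star=A^\dagger b$ within $k$ products, so nothing is lost by this restriction. Infima and suprema over $b$ refer to admissible $b$.

For $S\subseteq\{1,\dots,m\}$, put

$$\sigma_S=\sum_{i\in S}\lambda_i^{-1},\qquad \pi_S=\prod_{i\in S}\lambda_i .$$

The constants in (2) are then

$$\chi_k^-=\min_{|S|=k+1,\ i\in S}|\lambda_i\sigma_S|,\qquad \chi_k^+=\max_{|S|=k+1,\ i\in S}|\lambda_i\sigma_S|\le 1+k\kappa. \tag{4}$$

## 2. Overview of CG, MINRES, and SYMMLQ

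For admissible $b$, the Lanczos process gives $AV_k=V_kT_k+\beta_{k+1}v_{k+1}e_k^T$. The columns of $V_k$ are an orthonormal basis of $\mathcal K_k$, the matrix $T_k$ is tridiagonal, $\beta_{k+1}>0$, and $b=\beta_1v_1$. The iterates are characterized as follows (Paige and Saunders, 1975; Fischer, 1996):

- $x_k^C\in\mathcal K_k$ has residual orthogonal to $\mathcal K_k$. It exists when $T_k$ is nonsingular, which is always so for semidefinite $A$.
- $x_k^M$ minimizes $\|b-Ax\|$ over $\mathcal K_k$.
- $x_{k+1}^L$ minimizes $\|x_\star-x\|$ over $A\mathcal K_k$, and $x_1^L=0$.

We also let $x_k^O$ minimize $\|x_\star-x\|$ over $\mathcal K_k$. Errors are written $d_k^C=x_\star-x_k^C$, and likewise for the other superscripts. The MINRES residual is $r_k=b-Ax_k^M$, with $r_0=b$ and $\rho_k=\|r_k\|$.

If $P_j$ is the orthogonal projector onto $(A\mathcal K_j)^\perp$, then

$$d_{j+1}^L=P_jx_\star,\qquad r_j=P_jb. \tag{5}$$

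In particular, $\|d_{k+1}^L\|\le\|d_k^L\|$.

Every $b\in\operatorname{range}(A)$ is a combination of $m$ orthonormal eigenvectors, one for each $\lambda_i$. Their span contains $x_\star$ and all iterates. In proofs we may therefore assume

$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad b=(\phi_1,\dots,\phi_m)^T .$$

For admissible $b$, both $\mathcal K_{k+1}$ and $A^{-1}\mathcal K_{k+1}=\operatorname{span}\{x_\star\}+\mathcal K_k$ have dimension $k+1$. Hence $\rho_k>0$ and $d_k^O\ne0$.

### 2.1. The transfer from SYMMLQ to CG

Paige and Saunders (1975) obtain the CG point from the SYMMLQ point by one vector update. We need this update in terms of

$$\tau_k:=\operatorname{trace}(T_k^{-1}).$$

The following identities are elementary. They are close to the relations among errors, directions, and residuals in Hestenes and Stiefel (1952, sections 5–7).

**Lemma 1.** *Let $b$ be admissible and $T_k$ nonsingular. For $j=k-1$ and $j=k$,*

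$$x_k^C=x_{j+1}^L+\tau_kr_j,\qquad r_j^Td_k^C=(d_k^C)^TAd_k^C, \tag{6}$$

*and consequently*

$$\|d_{j+1}^L\|^2=\|d_k^C\|^2+2\tau_k\,(d_k^C)^TAd_k^C+\tau_k^2\rho_j^2. \tag{7}$$

*Proof.* Write $d=d_k^C$. The CG residual polynomial is $\prod_{i=1}^k(1-z/\theta_i)=1-\tau_kz+\cdots$, where the $\theta_i$ are the eigenvalues of $T_k$ (see Paige, Parlett, and van der Vorst, 1995). Thus $x_k^C-\tau_kb\in A\mathcal K_{k-1}$.

Since $Ad\perp\mathcal K_k$, we have $d\perp A\mathcal K_k$ and so $P_jd=d$. Applying $P_j$ to $x_\star=d+x_k^C$ and using (5) gives $d_{j+1}^L=d+\tau_kr_j$. Also,

$$r_j^Td=b^Td=x_\star^TAd=d^TAd,$$

because $Ad\perp x_k^C$. This proves (6), and expanding $\|d+\tau_kr_j\|^2$ gives (7). ∎

## 3. Error comparisons when $A$ is symmetric

### 3.1. Existing comparisons

For positive definite $A$, Hestenes and Stiefel (1952, section 7) show that the CG error is smaller than the error of the minimum-residual iterate. Together with (1), this puts CG ahead of the other two methods, but it does not order MINRES and SYMMLQ. The proof of (1) also works with $x_{k+1}^L$ in place of $x_k^L$, so we make no claim to the shift of index in (3).

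Hallman (2020) improves the computable CG bound of Estrin et al. (2019) by locating $x_\star$ in an ellipsoid. His bounds are optimal given the Lanczos data and a lower bound on the spectrum. They concern the largest error compatible with those data, whereas (2) concerns the ratio of the actual errors of two methods. Szyld and Widlund (1993) give a priori convergence bounds for SYMMLQ.

The result closest in form to (2) is due to Chen and Persson (2026). For positive definite $A$ they prove

$$\|d_k^C\|\le\tfrac12(\kappa^{1/2}+\kappa^{-1/2})\|d_k^O\|,$$

with the best possible constant. The right inequality in (2) is the counterpart for SYMMLQ and needs no definiteness. By (3), no constant depending on $\kappa$ alone can serve for SYMMLQ.

Three ingredients of our proof come from earlier work:

- Cauchy–Binet formulas for minimal residual norms, such as the first formula in (9) below, appear in Duintjer Tebbens, Meurant, Sadok, and Strakoš (2014).
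- Right-hand sides supported on $k+1$ eigenvectors are used to prove sharpness by Greenbaum (1979), Liesen and Tichý (2004), and Chen and Persson (2026).
- The comparison theorem for determinantal measures is due to Lyons (2003).

### 3.2. Determinantal formulas for the errors

From now on, $R$ ranges over the $k$-element subsets of $\{1,\dots,m\}$, and $S$ over the $(k+1)$-element subsets. Define

$$\omega_S=\prod_{i\in S}\phi_i^2\prod_{i,j\in S,\ i<j}(\lambda_i-\lambda_j)^2,$$

and define $\omega_R$ in the same way.

The polynomial $\prod_{i\in S}(1-z/\lambda_i)=1-\sigma_Sz+\cdots$ vanishes at $\lambda_i$ for each $i\in S$. Dividing by $z$, we find a polynomial $q_S$ of degree at most $k-1$ such that

$$\lambda_i^{-1}=\sigma_S+\lambda_iq_S(\lambda_i),\qquad i\in S. \tag{8}$$

**Lemma 2.** *For admissible $b$,*

$$\rho_k^2=\frac{\sum_S\omega_S}{\sum_R\omega_R\pi_R^2},\qquad
\|d_{k+1}^L\|^2=\frac{\sum_S\omega_S\sigma_S^2}{\sum_R\omega_R\pi_R^2},\qquad
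\|d_k^O\|^2=\frac{\sum_S\omega_S\pi_S^{-2}}{\sum_R\omega_R}. \tag{9}$$

*Proof.* If $Z$ has full column rank, the squared distance from $y$ to $\operatorname{range}(Z)$ is $\det([y\ Z]^T[y\ Z])/\det(Z^TZ)$. By the Cauchy–Binet formula, each of these determinants is a sum of squared maximal minors.

Let $K=[b\ \ Ab\ \cdots\ A^{k-1}b]$. By Vandermonde's formula, the squared minors of $K$ and $AK$ on rows $R$ are $\omega_R$ and $\omega_R\pi_R^2$. Those of $[b\ \ AK]$ and $[x_\star\ \ K]=A^{-1}[b\ \ AK]$ on rows $S$ are $\omega_S$ and $\omega_S\pi_S^{-2}$.

On rows $S$, (8) shows that $x_\star-\sigma_Sb$ is a combination of the columns of $AK$. The squared minor of $[x_\star\ \ AK]$ on those rows is therefore $\omega_S\sigma_S^2$. Now take $(y,Z)=(b,AK)$, $(x_\star,AK)$, and $(x_\star,K)$. ∎

We compare the sums in (9) by reading them as expectations. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace, and let the columns of $Z$ be a basis of it. The *determinantal measure* of $\mathcal H$ gives probability $\det(Z_J)^2/\det(Z^TZ)$ to each set $J$ of $\dim\mathcal H$ row indices. It does not depend on the basis. The probability that $j\in J$ is the $j$th diagonal entry of the orthogonal projector onto $\mathcal H$.

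**Theorem 3** (Lyons, 2003, Theorem 6.2). *If $\mathcal H_1\subseteq\mathcal H_2\subseteq\mathbb R^m$, there is a pair of random sets $(J_1,J_2)$ such that $J_1\subseteq J_2$ always, and $J_i$ is distributed according to the determinantal measure of $\mathcal H_i$ for $i=1,2$.*

Lyons states the result as stochastic domination. The form above is equivalent by the theorem of Strassen (1965).

### 3.3. Right-hand sides of grade $k+1$

The next lemma supplies the extremal right-hand sides.

**Lemma 4.** *Let $A=\operatorname{diag}(\lambda_i)$, let $|S|=k+1$, and let $u$ be a unit vector whose support is exactly $S$. Put $\alpha=u^TAu$ and $\nu=\|Au-\alpha u\|>0$. There is an admissible $b$ for which*

$$\|d_{k+1}^L\|=\rho_k|\sigma_S|,\qquad \|d_k^M\|=\rho_k\|A^{-1}u\|,\qquad \|d_k^O\|=\frac{\rho_k}{\|Au\|}. \tag{10}$$

*If $\alpha\ne0$, then $x_k^C$ exists for this $b$, and*

$$\|d_k^C\|=\frac{\rho_k}{|\alpha|},\qquad
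\frac{\|d_k^L\|^2}{\|d_k^C\|^2}=\alpha^2\sigma_S^2+\frac{\alpha^2(\alpha\sigma_S-1)^2}{\nu^2}. \tag{11}$$

*Proof.* Set $\phi_i=0$ for $i\notin S$, and

$$\phi_i=\Big(u_i\lambda_i\prod_{j\in S\setminus\{i\}}(\lambda_i-\lambda_j)\Big)^{-1},\qquad i\in S.$$

Then $\mathcal K_{k+1}$ is the space of vectors supported on $S$, and we work within it.

For $1\le j\le k$, the number $u^TA^jb$ is the divided difference of $z^{j-1}$ at $k+1$ points, so it is zero. Hence $u$ spans the orthogonal complement of $A\mathcal K_k$, and $Au$ spans that of $\mathcal K_k$. After changing the sign of $b$ if necessary, $r_k=\rho_ku$.

By (5) and (8), $d_{k+1}^L=\sigma_Sr_k$. Therefore

$$x_\star^Tu=\rho_k\sigma_S,\qquad x_\star^TAu=b^Tu=\rho_k. \tag{12}$$

These relations and $d_k^M=A^{-1}r_k$ give (10).

The matrix $T_k$ is singular exactly when a nonzero vector of $\mathcal K_k$ is orthogonal to $A\mathcal K_k$. This means $u\in\mathcal K_k$, that is, $\alpha=0$. If $\alpha\neq0$, then $d_k^C$ is a multiple of $u$, and $x_k^C\perp Au$ together with (12) gives $d_k^C=(\rho_k/\alpha)u$.

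Finally, $u$ and $(Au-\alpha u)/\nu$ are an orthonormal basis of the complement of $A\mathcal K_{k-1}$. By (5) and (12),

$$\|d_k^L\|^2=\rho_k^2\sigma_S^2+\rho_k^2(1-\alpha\sigma_S)^2/\nu^2 ,$$

which gives (11). ∎

### 3.4. Sharp bounds on the SYMMLQ error

We can now prove (2).

**Theorem 5.** *Let $A$ be symmetric, possibly indefinite or singular, and let $1\le k<m$. For every admissible $b$,*

$$\chi_k^-\|d_k^M\|\le\|d_{k+1}^L\|\le\chi_k^+\|d_k^O\|.$$

*For each such $A$ and $k$, both $\|d_{k+1}^L\|/\|d_k^M\|$ and $\|d_{k+1}^L\|/\|d_k^O\|$ have infimum $\chi_k^-$ and supremum $\chi_k^+$ over $b$.*

*Proof.* For the left inequality, apply Theorem 3 to $A\mathcal K_k\subset\mathcal K_{k+1}$. We obtain random sets $R\subset S$, where $S$ has probabilities proportional to $\omega_S$. Let $i$ be the single element of $S\setminus R$.

The orthogonal projectors onto the two subspaces differ by $r_kr_k^T/\rho_k^2$. Hence, for each index $j$,

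$$\Pr(i=j)=\Pr(j\in S)-\Pr(j\in R)=(e_j^Tr_k)^2/\rho_k^2 .$$

From $d_k^M=A^{-1}r_k$ and the first two formulas in (9),

$$\|d_k^M\|^2=\rho_k^2\,\mathbb E[\lambda_i^{-2}],\qquad \|d_{k+1}^L\|^2=\rho_k^2\,\mathbb E[\sigma_S^2].$$

Because $i\in S$, (4) gives $\sigma_S^2\ge(\chi_k^-)^2\lambda_i^{-2}$ for every outcome. Taking expectations proves the left inequality.

For the right inequality, apply Theorem 3 to $\mathcal K_k\subset A^{-1}\mathcal K_{k+1}$. This time the sets $R\subset S$ have probabilities proportional to $\omega_R$ and $\omega_S\pi_S^{-2}$, respectively. Again let $S\setminus R=\{i\}$, so that $\pi_S=\lambda_i\pi_R$. By (9),

$$\frac{\|d_{k+1}^L\|^2}{\|d_k^O\|^2}
=\frac{\sum_S\omega_S\sigma_S^2}{\sum_S\omega_S\pi_S^{-2}}\cdot\frac{\sum_R\omega_R}{\sum_R\omega_R\pi_R^2}
=\frac{\mathbb E[\pi_S^2\sigma_S^2]}{\mathbb E[\pi_R^2]}
=\frac{\mathbb E[\pi_R^2(\lambda_i\sigma_S)^2]}{\mathbb E[\pi_R^2]}\le(\chi_k^+)^2 .$$

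Since $\|d_k^O\|\le\|d_k^M\|$, both ratios in the statement lie in $[\chi_k^-,\chi_k^+]$. To see that the endpoints are approached, fix any $S$ and any $i\in S$, and let $u\to e_i$ in Lemma 4. By (10), both ratios tend to $|\lambda_i\sigma_S|$. ∎

## 4. Comparison with CG when $A$ is semidefinite

If $A$ is positive semidefinite, then $\kappa=\lambda_1/\lambda_m$, and (4) becomes

$$\chi_k^-=1+\sum_{i=1}^k\frac{\lambda_m}{\lambda_i}\ge1+\frac k\kappa,\qquad
\chi_k^+=1+\sum_{i=m-k+1}^m\frac{\lambda_1}{\lambda_i}. \tag{13}$$

For CG, these constants can be refined using information from the actual run.

**Theorem 6.** *Let $A$ be positive semidefinite, let $1\le k<m$, and let $b$ be admissible. Then*

$$\|x_k^C\|^2=\|x_{k+1}^L\|^2+\tau_k^2\rho_k^2, \tag{14}$$

$$\chi_k^-\le1+\lambda_m\tau_k\le\frac{\|d_{k+1}^L\|}{\|d_k^C\|}\le1+\lambda_1\tau_k\le\chi_k^+. \tag{15}$$

*The ratio in (15) has infimum $\chi_k^-$ and supremum $\chi_k^+$ over $b$. Moreover, (3) holds, and for neither CG nor MINRES can $\kappa/(\kappa+k)$ be replaced by a smaller function of $\kappa$ and $k$.*

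*Proof.* Equation (14) follows from (6), because $r_k\perp x_{k+1}^L$.

Let $d=d_k^C$. By (6),

$$\lambda_m\|d\|^2\le d^TAd=r_k^Td\le\rho_k\|d\|.$$

Since MINRES minimizes the residual, $\rho_k\le\|Ad\|\le\lambda_1\|d\|$. Thus both $d^TAd/\|d\|^2$ and $\rho_k/\|d\|$ lie in $[\lambda_m,\lambda_1]$. As $\tau_k>0$, substitution into (7) with $j=k$ gives the two inner inequalities of (15).

By interlacing, the $i$th largest eigenvalue of $T_k=V_k^T\operatorname{diag}(\lambda_1,\dots,\lambda_m)V_k$ lies in $[\lambda_{m-k+i},\lambda_i]$. With (13), this gives the two outer inequalities.

In Lemma 4 the ratio in (15) equals $\alpha\sigma_S$, which tends to $\lambda_i\sigma_S$ as $u\to e_i$. This identifies the infimum and the supremum.

Inequality (3) follows from (13), (15), and Theorem 5. If $\lambda_2,\dots,\lambda_k$ tend to $\lambda_1$ with $\lambda_1$ and $\lambda_m$ fixed, then $\chi_k^-\to1+k/\kappa$, which proves the last claim. ∎

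The trace is available at no extra cost. Taking $j=k-1$ in (6) gives $\tau_k=\|x_k^C-x_k^L\|/\rho_{k-1}$, and both norms come from the scalar recurrences of SYMMLQ.

Theorem 6 compares iterates of equal cost. For the pairing of indices in (1), the same constant is nearly optimal whenever $A$ is ill-conditioned.

**Proposition 7.** *Let $A$ be positive semidefinite with $\kappa\ge4$, and let $1\le k<m$. Then*

$$\chi_k^-\le\inf_b\frac{\|d_k^L\|}{\|d_k^C\|}\le\Big(1+\frac5{\sqrt\kappa}\Big)\chi_k^- .$$

*Proof.* The left inequality follows from (15) and $\|d_k^L\|\ge\|d_{k+1}^L\|$.

For the right one, put $\eta=\kappa^{-1/2}\le\frac12$ and $S=\{1,\dots,k,m\}$, so that $\lambda_m\sigma_S=\chi_k^-$. In Lemma 4, let $u$ tend to $\eta^{3/2}e_1+(1-\eta^3)^{1/2}e_m$. In the limit,

$$\lambda_m\le\alpha\le(1+\eta)\lambda_m,\qquad \nu^2=\lambda_m^2\,\eta^3(1-\eta^3)(\kappa-1)^2,$$

and hence

$$\frac{\alpha^2}{\nu^2}\le\frac{\eta}{(1-\eta^3)(1-\eta)^2}\le5\eta .$$

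Since $\alpha\sigma_S\ge1$, (11) bounds the limiting ratio by

$$\alpha\sigma_S\sqrt{1+\alpha^2/\nu^2}\le(1+\eta)(1+\tfrac52\eta)\chi_k^-\le(1+5\eta)\chi_k^-. \qquad∎$$

### 4.1. A model problem

The factor $1+\lambda_m\tau_k$ can be much larger than $1+k/\kappa$. Take $A=\operatorname{tridiag}(1,\,2+\delta,\,1)$ of order $n>k$, with $\delta>0$ and $b=e_1$. Then $\lambda_m>\delta$, and $\kappa$ increases to $\kappa_\infty=1+4/\delta$ as $n\to\infty$.

Here $T_k$ is the leading block of $A$, with eigenvalues $\delta+2-2\cos(j\pi/(k+1))$ for $1\le j\le k$. The function $f(t)=\delta/(\delta+2-2\cos t)$ decreases on $[0,\pi]$, so (15) gives

$$\frac{\|d_{k+1}^L\|}{\|d_k^C\|}\ge\sum_{j=0}^kf\Big(\frac{j\pi}{k+1}\Big)\ge\frac{k+1}{\pi}\int_0^\pi f(t)\,dt=\frac{k+1}{\sqrt{\kappa_\infty}} .$$

The usual Chebyshev estimate prescribes $\frac12\sqrt{\kappa_\infty}\ln(2\cdot10^{10})$ iterations for ten digits. From that iteration until termination, the ratio exceeds $11$. This agrees with the order of magnitude reported by Estrin et al. (2019).

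## 5. Comparisons with $A$ indefinite

For CG, inequality (1) fails on every indefinite matrix, even if a constant factor is allowed. For MINRES, Theorem 5 tells us exactly when the comparison survives.

**Corollary 8.** *Let $A$ be indefinite with $q$ distinct negative eigenvalues, and let $1\le k<m$.*

1. *The inequality $\|d_k^M\|\le\|d_{k+1}^L\|$ holds for all admissible $b$ if and only if $|\sigma_S|\ge\max_{i\in S}|\lambda_i|^{-1}$ for every $S$ with $|S|=k+1$.*
2. *For all admissible $b$,*
$$\|d_{k+1}^L\|\ge\Big(\frac{k+1-q}{\kappa}-q\Big)\|d_k^M\|.$$
3. *Over the admissible $b$ for which $x_k^C$ exists, $\|d_k^L\|/\|d_k^C\|$ and $\|d_{k+1}^L\|/\|d_k^C\|$ both have infimum $0$. The second ratio has supremum $\chi_k^+$.*

*Proof.* By Theorem 5, the inequality in part 1 holds for all admissible $b$ exactly when $\chi_k^-\ge1$. By (4), this is the stated condition.

For part 2, we may assume that the factor is positive. Each $S$ indexes at most $q$ negative eigenvalues, so

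$$\sigma_S\ge(k+1-q)/\|A\|-q\|A^\dagger\|>0.$$

Multiply by $|\lambda_i|\ge1/\|A^\dagger\|$ and apply Theorem 5.

For part 3, choose $S$ to index eigenvalues of both signs. In Lemma 4 we can let $\alpha\to0$ through nonzero values, while $\nu^2=\|Au\|^2-\alpha^2$ stays bounded away from zero. By (11), the first ratio tends to zero, and the second is no larger.

The second ratio is at most $\chi_k^+$ because $\|d_k^C\|\ge\|d_k^O\|$. Letting $u\to e_i$ in Lemma 4, for a pair $(S,i)$ attaining the maximum in (4), shows that this value is approached. ∎

## 6. Tightness of the Gauss–Radau bounds

Let $A$ be positive semidefinite and $0<\lambda_{\rm est}<\lambda_m$. Form $\widetilde T_{k+1}$ from $T_{k+1}$ by replacing the last diagonal entry with

$$\lambda_{\rm est}+\beta_{k+1}^2e_k^T(T_k-\lambda_{\rm est}I)^{-1}e_k,$$

so that the smallest eigenvalue becomes $\lambda_{\rm est}$. Building on Golub and Meurant (1997), Estrin et al. (2019) define $\epsilon_{k+1}^L,\epsilon_k^C\ge0$ by

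$$(\epsilon_{k+1}^L)^2=\beta_1^2e_1^T\widetilde T_{k+1}^{-2}e_1-\|x_{k+1}^L\|^2,\qquad
(\epsilon_k^C)^2=(\epsilon_k^L)^2-\|x_k^C-x_k^L\|^2,$$

and prove that they bound $\|d_{k+1}^L\|$ and $\|d_k^C\|$ from above. In their experiments the first bound is tight and the second is noticeably looser. Both effects can be quantified.

**Theorem 9.** *Let $A$ be positive semidefinite, $0<\lambda_{\rm est}<\lambda_m$, and $b$ admissible. Then $\epsilon_{k+1}^L=\rho_k\operatorname{trace}(\widetilde T_{k+1}^{-1})$, and*

$$\frac{\epsilon_{k+1}^L}{\|d_{k+1}^L\|}\le\frac{\tau_k+1/\lambda_{\rm est}}{\tau_k+1/\lambda_1}\le\frac{k+\lambda_1/\lambda_{\rm est}}{k+1}. \tag{16}$$

*The last expression is the best bound that depends only on $k$ and $\lambda_1/\lambda_{\rm est}$. For $k\ge2$, the CG bound satisfies*

$$\frac{\epsilon_k^C}{\|d_k^C\|}\ge\sqrt{1+2\lambda_m\tau_k}\ge\sqrt{1+2k/\kappa}. \tag{17}$$

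*Proof.* The Lanczos process for $\widetilde T_{k+1}y=\beta_1e_1$ produces the same $\beta_1$, $T_k$, and $\beta_{k+1}$ as for $Ax=b$. The two systems therefore share $\rho_k$ and $\|x_{k+1}^L\|$. By Pythagoras' theorem, $\epsilon_{k+1}^L$ is the exact SYMMLQ error of the small system. That system has grade $k+1$, so only one set $S$ occurs in (9), and the trace formula follows.

By interlacing, the $k$ largest eigenvalues of $\widetilde T_{k+1}$ are at least the corresponding eigenvalues of $T_k$. Thus

$$\epsilon_{k+1}^L\le\rho_k(\tau_k+1/\lambda_{\rm est}).$$

With $d=d_k^C$, we have $d^TAd\ge\|Ad\|^2/\lambda_1\ge\rho_k^2/\lambda_1$. Hence (6) gives

$$\rho_k\|d_{k+1}^L\|\ge r_k^Td_{k+1}^L=d^TAd+\tau_k\rho_k^2\ge\rho_k^2(\tau_k+1/\lambda_1).$$

This proves the first inequality in (16). The middle expression of (16) decreases with $\tau_k$, and $\tau_k\ge k/\lambda_1$, which proves the second.

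For sharpness, let $A$ have order $k+1$ and distinct eigenvalues that all tend to $\lambda_1$, with $\lambda_{\rm est}$ fixed. Then $T_k\to\lambda_1I$ and $\beta_{k+1}\to0$, so

$$\epsilon_{k+1}^L/\rho_k\to k/\lambda_1+1/\lambda_{\rm est}.$$

By (9), $\|d_{k+1}^L\|/\rho_k\to(k+1)/\lambda_1$. The quotient of these limits is the last expression in (16).

Finally, $\epsilon_k^L\ge\|d_k^L\|$ and Lemma 1 with $j=k-1$ give

$$(\epsilon_k^C)^2\ge\|d_k^L\|^2-\tau_k^2\rho_{k-1}^2=\|d\|^2+2\tau_kd^TAd\ge(1+2\lambda_m\tau_k)\|d\|^2 .$$

Together with $\tau_k\ge k/\lambda_1$, this proves (17). ∎

If $\theta$ is the smallest eigenvalue of $T_k$, then $\tau_k\ge1/\theta$, so the overestimate in (16) is at most $1+\theta/\lambda_{\rm est}$. Estrin et al. (2019, sections 8.4 and 9) observe an overestimate near $\lambda_m/\lambda_{\rm est}$ after an initial lag. Our bound shows that it cannot be much larger once $\theta$ is close to $\lambda_m$.

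## 7. Concluding remarks

For each symmetric matrix, we have found the extreme ratios between the SYMMLQ error and the errors of CG, MINRES, and the best approximation from $\mathcal K_k$. The main results are Theorems 5 and 6, and Table 1 collects the constants.

**Table 1.** *Infimum and supremum over admissible $b$ for fixed $A$ and $1\le k<m$. The CG row is restricted to $b$ for which $x_k^C$ exists.*

| Ratio | $A$ positive semidefinite | $A$ indefinite |
|---|---|---|
| $\Vert d_{k+1}^L\Vert/\Vert d_k^O\Vert$ | $\chi_k^-,\ \chi_k^+$ | $\chi_k^-,\ \chi_k^+$ |
| $\Vert d_{k+1}^L\Vert/\Vert d_k^M\Vert$ | $\chi_k^-,\ \chi_k^+$ | $\chi_k^-,\ \chi_k^+$ |
| $\Vert d_{k+1}^L\Vert/\Vert d_k^C\Vert$ | $\chi_k^-,\ \chi_k^+$ | $0,\ \chi_k^+$ |

LSQR, LSMR, and LSLQ are equivalent to CG, MINRES, and SYMMLQ on the normal equations. The semidefinite results therefore apply to them, with the $\lambda_i$ equal to the distinct nonzero squared singular values.

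The constants in Table 1 are exact for iterates built from the same $k$ products with $A$. For the pairing in (1), we have determined the best constant only to within the factor in Proposition 7. Rounding errors are not covered by this analysis.
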